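# Five Is the Threshold: Damped Douglas–Rachford with Random Relaxation Solves Every Solvable Sudoku Almost Surely

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas–Rachford splitting is a successful heuristic for Sudoku, but its analysis on this problem is local and takes convergence as a hypothesis. We prove a global result for the damped method with a finite damping parameter $\gamma$, when each coordinate receives a random relaxation parameter whose law allows all sufficiently small values. Take any solvable Sudoku of any size with at least one clue, in the usual binary formulation with five sets. The method converges almost surely to a solution, from every starting point and however ties are broken, if and only if $\gamma>5$. For the $s$-queens puzzle with $s\ge4$, the condition $\gamma>4$ suffices. Sufficiency follows from a theorem on intersections of three or more $\Delta$-matroids. No convex relaxation has to be exact, and no polynomial bound on the running time is claimed. We also show that the general theorem fails without randomization and without damping, and we explain why the deterministic damped method fails for small $\gamma$.

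**Keywords.** Douglas–Rachford · Feasibility problem · Sudoku · Global convergence · Random relaxation · $\Delta$-matroid

**AMS subject classifications.** 65K05 · 65K10 · 90C26 · 90C27

## 1 Introduction

Many combinatorial problems ask for a point in the intersection of several sets, each of which is easy to project onto. The Douglas–Rachford method (DR) often finds such a point even when the sets are finite, and Sudoku is the best known example [1, 10, 11, 19]. The theory has not kept up with this success. DR is not a descent method, and on finite sets it can cycle [5]. Li and Pong [14] obtained a descent property by damping one projection with a parameter $\gamma\in\,]0,\sqrt{3/2}-1[$, but the resulting stationary points need not be feasible. A larger $\gamma$ means weaker damping, and $\gamma=+\infty$ is the standard method.

Tovey and Liang [20] analyzed both methods on the Sudoku and $s$-queens puzzles. They proved finite termination and local linear convergence, and left two matters open.

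- Global convergence of the standard method is an assumption of their analysis.
- In their experiments the damped method never succeeded with $\gamma=\frac15$. With $\gamma=99$ and an adaptive rule it succeeded in about 90% of the runs or more. They asked when the methods fail, especially the damped one.

We show that a suitable $\gamma$, together with a randomization that may be applied arbitrarily rarely, removes the need for a convergence assumption.

1. **Global convergence.** Consider $m\ge3$ binary constraint sets that have a common point and satisfy the $\Delta$-matroid exchange axiom. Let $m<\gamma<+\infty$, and relax each coordinate at random as in (A.4) below. Then the damped method converges to a solution almost surely from every starting point (Theorem 4.1). The theorem also allows an affine set of clues.

2. **A sharp threshold.** For every solvable Sudoku with at least one clue, and finite $\gamma$, this conclusion holds exactly when $\gamma>5$ (Theorem 4.4). The same condition determines whether all fixed points of the deterministic damped method are solutions. The threshold depends neither on the size nor on the difficulty of the puzzle.

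3. **Causes of failure.** For $\gamma\le\frac14$ and a starting point in the unit cube, the deterministic method never revises its first guess on either puzzle. For $1<\gamma<+\infty$ it has an attracting cycle whenever the puzzle has two solutions. Without damping, the randomized method can be trapped on a system of "exactly one" constraints (Section 5).

**Relation to prior work.** Global convergence of non-convex DR is known in special geometries, such as a line and a sphere [6], or a half-space and a finite set [2]. For an affine subspace and a finite set, Bauschke and Dao [3] prove finite convergence provided that the steps tend to zero. Cycles are studied in [4, 5]. The results of [5, 20] are local. The small-step analysis in [13] is local or follows specified chains of cells. We know of no earlier global convergence theorem for a method of this type that covers all solvable Sudoku puzzles.

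Random coordinate activation for DR is analyzed by Combettes and Pesquet [9], and random relaxation parameters by Combettes and Madariaga [8]. Their proofs rest on Fejér-type inequalities, which are not available globally here. Luke [15] treats non-convex blockwise methods under regularity conditions.

Two of our ingredients are standard. The first is to steer a random process towards a solution known only to the analyst, as in the theory of local search [12, 17]. The second is to combine reachability with a drift inequality [16]. The new part is the reachability statement, Theorem 4.2. It would be immediate with restarts or with additive noise of full support. Our randomization only rescales the entries of the DR step. It preserves every fixed point, and it leaves traps in place when $\gamma$ is badly chosen.

**Paper organization.** Section 2 collects the facts on $\Delta$-matroids that we need. Section 3 describes the problem and the algorithm. Section 4 proves global convergence and applies it to the puzzles. Section 5 describes the failures.

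## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and identify subsets of a finite set $V$ with vectors in $\{0,1\}^V$. The norm is Euclidean, and $\mathcal P_C(w)$ is the set of points of $C$ nearest to $w$. For $D\subset\{0,1\}^V$, the set $\mathcal P_D(w)$ consists of the members $F\in D$ that maximize
$$\sum_{v\in F}\big(w_v-\tfrac12\big).\tag{1}$$

**Definition 2.1 ($\Delta$-matroid [7]).** A non-empty set $D\subset\{0,1\}^V$ is a *$\Delta$-matroid* if, for all $F,F'\in D$ and $v\in F\triangle F'$, there is $f\in F\triangle F'$, possibly equal to $v$, with $F\triangle\{v,f\}\in D$. We say that $D$ *pins* $v$ if all members of $D$ agree at $v$.

Examples are a single point, the whole cube, the constraints "exactly one" and "at most one", a clause, and a parity constraint. The class is closed under Cartesian products and under complementing a coordinate.

**Lemma 2.2 (Exchange).** *Let $D$ be a $\Delta$-matroid with $\emptyset\in D$, and let $F\in\mathcal P_D(w)$.*

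*(i) If $v\in F$ and $w_v<0$, then some $f\in F\setminus\{v\}$ satisfies $w_f\ge1-w_v>1$. This $f$ is not pinned.*

*(ii) If $w\ge0$ on $V$ and $w\le1$ on $F$, then $w_v\le1$ for every $v$ that is not pinned.*

*Proof.* (i) Exchange with $F'=\emptyset$ gives $f\in F$ with $F\setminus\{v,f\}\in D$. Since $F$ maximizes (1), we have $f\ne v$ and $w_v+w_f\ge1$. No element of $F$ is pinned, because $\emptyset\in D$.

(ii) Let $v\notin F$ belong to some $F'\in D$, and take $f$ with $F\triangle\{v,f\}\in D$. If $f=v$, optimality gives $w_v\le\frac12$. If $f\in F$, it gives $w_v\le w_f\le1$. Otherwise it gives $w_v\le1-w_f\le1$. ∎

## 3 Problem and algorithm

We consider the problem
$$\text{find } g\in C_1\cap\dots\cap C_m\subset\mathbb R^n,\tag{2}$$
under the following assumptions.

- **(A.1)** $C_i=\{x\in\mathbb R^n: x|_{V_i}\in D_i\}$, where $V_i\subset[n]$ and $D_i\subset\{0,1\}^{V_i}$ is a $\Delta$-matroid.
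- **(A.2)** Let $d_v=\#\{i:v\in V_i\}$. There is $d\ge3$ such that $d_v\ge d$ for all $v$, with equality whenever no $D_i$ pins $v$.
- **(A.3)** Problem (2) has a solution.

Put $d_{\max}=\max_v d_v$. If $m\ge3$ and all the sets are binary, then (A.2) holds with $d=d_{\max}=m$. The more general form allows an affine set of clues.

### 3.1 Damped Douglas–Rachford with random relaxation

We use the product space $\mathcal H=(\mathbb R^n)^m$ of Pierra [18]. A point $z=(z_{i,v})$ holds one *copy* of the variables for each set. Let $\mathcal C=C_1\times\dots\times C_m$ and $\mathcal K(g)=(g,\dots,g)$. Let $P$ be the projection onto the diagonal $\mathcal K(\mathbb R^n)$, and $Q=\mathrm{Id}-P$. For $0<\gamma<+\infty$ put
$$\beta=\frac{\gamma}{1+\gamma},\qquad \theta=2\beta-1,\qquad X=(1-\beta)\,\mathrm{Id}+\beta P .$$

> **Algorithm 1.** Choose $z^0\in\mathcal H$. For $k=0,1,\dots$, given a diagonal matrix $\Lambda_k$, compute
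> $$x^{k+1}=Xz^k,\qquad u^{k+1}\in\mathcal P_{\mathcal C}(2x^{k+1}-z^k),\qquad z^{k+1}=z^k+\Lambda_k(u^{k+1}-x^{k+1}).$$

With $\Lambda_k=\mathrm{Id}$ this is the damped method (dDR) of [14, 20]. We assume instead:

- **(A.4)** The $\Lambda_k$ are identically distributed, and each is independent of everything computed before it, including $u^{k+1}$. Their diagonal entries lie in $[0,2]$ and have a common mean. For some $\lambda_0\in\,]0,1]$, the support of their law contains all diagonal matrices with entries in $[0,\lambda_0]$.

Ties in the projection may be broken by any measurable rule depending on the past. We write $\mathcal F_k$ for the history just before $\Lambda_k$ is drawn.

For example, fix any $\varepsilon\in\,]0,1]$. Take $\Lambda_k=\mathrm{Id}$ with probability $1-\varepsilon$, and otherwise draw its entries independently and uniformly from $[0,1]$. Then (A.4) holds, and on average a fraction $1-\varepsilon$ of the steps are exact dDR steps.

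For $z\in\mathcal H$, let $\mu_v$ be the mean of the $z_{i,v}$ over $i$, and let $y_{i,v}=z_{i,v}-\mu_v$. The vectors $x=Xz$ and $w=2x-z$ are given by
$$x_{i,v}=\mu_v+\frac{y_{i,v}}{1+\gamma},\qquad w_{i,v}=\mu_v-\theta y_{i,v}=\gamma\mu_v-(\gamma-1)x_{i,v}.\tag{3}$$
Let $u\in\mathcal P_{\mathcal C}(w)$. If $v\in V_i$, we call $w_{i,v}$ a *score* and $u_{i,v}\in\{0,1\}$ a *vote*. If $v\notin V_i$, the coordinate is *free*, and $u_{i,v}=w_{i,v}$. We call $z$ a *fixed point* if $x\in\mathcal P_{\mathcal C}(w)$.

### 3.2 Stability

**Lemma 3.1.** *Let (A.1) and (A.2) hold, let $0<\gamma<+\infty$, and assume either (A.4) or $\Lambda_k=\mathrm{Id}$. There are $\eta,\chi\in\,]0,1[$ and $c_1>0$ with the following properties.*

*(i) For all $k\ge0$ and $L\ge1$, $\mathbb E[\|z^{k+L}\|^2\mid\mathcal F_k]\le\chi\|z^k\|^2+c_1$.*

*(ii) Let $z^\star$ be a fixed point, and suppose that the votes are unique and constant on the open ball of radius $R$ around it. With probability at least $1-\|z^0-z^\star\|^2/R^2$, the iterates stay in this ball and $\|z^k-z^\star\|=O(\eta^k)$.*

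*Proof.* Let $E$ be the projection onto the free coordinates. Then $u-x=\xi-Mz$, where $\xi$ is the vector of votes extended by zero, and
$$\mathrm{Id}-2M=(2E-\mathrm{Id})(P-\theta Q).$$
The right side is non-expansive, so $\|Me\|^2\le\langle e,Me\rangle$ for all $e$.

Suppose that $Me=0$. Then $\|e\|=\|(P-\theta Q)e\|$, and $|\theta|<1$ gives $Qe=0$. Hence $e=(2E-\mathrm{Id})e$, so $e$ vanishes on all coordinates that are not free. Every variable has such a coordinate, so $e=0$. Thus $M$ is invertible.

Let $\ell_1$ be the common mean of the diagonal entries of $\Lambda_k$, and $\ell_2$ their largest second moment. Under either assumption $\ell_2<2\ell_1$. Therefore
$$\mathbb E\|e-\Lambda_kMe\|^2\le\|e\|^2-(2\ell_1-\ell_2)\|Me\|^2\le\eta^2\|e\|^2\tag{4}$$
for some $\eta\in\,]0,1[$. Since $\Lambda_k\xi$ is bounded, this gives $\mathbb E[\|z^{k+1}\|^2\mid\mathcal F_k]\le\chi\|z^k\|^2+c$ for any $\chi\in\,]\eta^2,1[$ and a suitable $c$. Iterating proves (i), with $c_1=c/(1-\chi)$.

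For (ii), let $e^0=z^0-z^\star$ and $e^{k+1}=e^k-\Lambda_kMe^k$. Then $z^k-z^\star=e^k$ until the iterates leave the ball. By (4), both $\|e^k\|^2$ and $\eta^{-2k}\|e^k\|^2$ are non-negative supermartingales. The first reaches $R^2$ with probability at most $\|e^0\|^2/R^2$, and the second is almost surely bounded. ∎

## 4 Global convergence

We first treat problem (2) in general, and then turn to the puzzles.

### 4.1 Main results

**Theorem 4.1 (Global convergence).** *Suppose that (A.1)–(A.4) hold and $d_{\max}<\gamma<+\infty$. Run Algorithm 1 from any $z^0$, with any rule for ties. With probability one there is a solution $g$ of (2) such that:*

*(i) for all large $k$, $u^k_{i,v}=g_v$ whenever $v\in V_i$;*

*(ii) $\|z^k-\mathcal K(g)\|=O(\eta^k)$, with $\eta<1$ as in Lemma 3.1.*

*Moreover, let $\tau$ be the first $k$ at which the average of the copies of $z^k$ rounds to a solution. Then $\mathbb P(\tau>k)\le c(1+\|z^0\|^2)\zeta^k$, where $c$ and $\zeta<1$ depend only on the problem, on $\gamma$ and on the law of $\Lambda_k$.*

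The theorem rests on a deterministic statement. Call a non-empty closed set $\Omega\subset\mathcal H$ *invariant* if, for some $\lambda_0\in\,]0,1]$, every $z\in\Omega$ admits $u\in\mathcal P_{\mathcal C}(2Xz-z)$ such that
$$z+\Lambda(u-Xz)\in\Omega\quad\text{for all diagonal }\Lambda\text{ with entries in }[0,\lambda_0].\tag{5}$$

**Theorem 4.2 (Reachability).** *Suppose that (A.1)–(A.3) hold and $d_{\max}<\gamma<+\infty$. Then every invariant set contains $\mathcal K(g)$ for some solution $g$.*

**Remark 4.3.** The constants $c$ and $\zeta$ come from a compactness argument and are not explicit. Since Sudoku is NP-complete [21], a polynomial bound valid for all puzzles should not be expected.

### 4.2 Proof of Theorem 4.2

We minimize a potential over $\Omega$. First-order conditions constrain the minimizer, but do not force it to be a solution. If it is not one, we use a single copy to cross a barrier of the potential, gain in the other copies, and then undo the crossing.

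**Step 0: removing the free coordinates.** On a free coordinate, $u_{i,v}-x_{i,v}=\beta(\mu_v-z_{i,v})$, whatever the votes are. Update only the free coordinates, with parameter $\lambda_0$. For each $v$, their deviations from the mean of the other $d_v$ coordinates contract in the maximum norm, by a factor at most $1-\lambda_0\beta d_v/m$. As $\Omega$ is closed, replacing every free coordinate by that mean maps $\Omega$ into itself.

Keep only the points so obtained, and delete their free coordinates. This gives an invariant set, still called $\Omega$, for the iteration in which $v$ has only $d_v$ copies. Formula (3) holds with $\mu_v$ the mean over these copies. We work with this iteration from now on, and write $z_v$ for the vector of copies of $v$.

At each point of $\Omega$ fix votes satisfying (5). Without leaving $\Omega$, we may then *raise* any coordinates with $x<u$ and *lower* any with $x>u$, by any amounts up to $\lambda_0|u-x|$.

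We record three consequences of (3).

**(F1)** The scores of $v$ have mean $\mu_v$, and so do the numbers $x_{i,v}$. Each $x_{i,v}$ is strictly increasing in every entry of $z_v$.

**(F2)** If $\mu_v>0$ and all scores of $v$ are non-negative, then every $x_{i,v}>0$. Indeed, $w_{i,v}\le d_v\mu_v<\gamma\mu_v$. Similarly, if all scores of $v$ are at most $1$, then $1-w_{i,v}\le\gamma(1-\mu_v)$, and so every $x_{i,v}\le1$.

**(F3)** Put
$$\alpha_v=\frac{2\beta}{d_v},\qquad \rho_v=\frac{\theta}{\alpha_v}-1=\frac{d_v(\gamma-1)}{2\gamma}-1 .$$
Adding $r/\alpha_v$ to $z_{i,v}$ subtracts $\rho_vr$ from $w_{i,v}$ and adds $r$ to every other score of $v$. Let $\alpha,\rho$ be the values for $d_v=d$. Since $\gamma>d\ge3$, we have $0<\rho<d/2-1$ and $\rho_v\ge\rho$.

**Step 1: the potential.** Let $\Omega_0$ be the set of $z\in\Omega$ with all $\mu_v\in[0,1]$. A step with $\Lambda=\lambda_0\mathrm{Id}$ replaces $\mu_v$ by $(1-\lambda_0)\mu_v+\lambda_0\bar u_v$, where $\bar u_v\in[0,1]$ is the mean vote. It multiplies $y$ by $1-\lambda_0/(1+\gamma)$ and adds a bounded vector. Repeating such steps gives a bounded sequence whose cluster points lie in $\Omega_0$. So $\Omega_0$ is non-empty.

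For a solution $g$ define
$$\Phi_g(z)=\frac12\sum_i\sum_{v\in V_i}\Big(\theta y_{i,v}^2-(\mu_v+g_v-1)^2\Big).$$
This function is coercive on $\Omega_0$, and there are finitely many solutions. Choose a pair $(g,\bar z)$ that minimizes $\Phi_g(z)$ over all solutions $g$ and all $z\in\Omega_0$.

Complementing a variable, in all sets and all copies, preserves the assumptions, the iteration and the family of potentials. So we may assume $g=0$, and then $\emptyset\in D_i$ for all $i$. Writing $\Phi=\Phi_0$, we have
$$\frac{\partial\Phi}{\partial z_{i,v}}=1-w_{i,v}.\tag{6}$$

**Step 2: first-order conditions.** Let $U$ be the set of variables with $\mu_v>0$ at $\bar z$. We claim that at $\bar z$:

- **(a)** a coordinate with vote $1$ has its score in $[0,1]$;
- **(b)** $\bar z_v=0$ for $v\notin U$;
- **(c)** for $v\in U$, a coordinate with vote $0$ has score at least $1$.

Suppose first that $\mu_v=1$ and some $y_{i,v}>0$. Then $x_{i,v}>1$ and $w_{i,v}<1$, so lowering this coordinate decreases $\Phi$ within $\Omega_0$. Hence $\mu_v=1$ forces all scores of $v$ to equal $1$.

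Now suppose that $u_{i,v}=1$ and $w_{i,v}>1$. Then $\mu_v<1$ and $y_{i,v}<0$, so $x_{i,v}<1$. Raising this coordinate decreases $\Phi$ within $\Omega_0$, which is impossible. This gives the upper bound in (a), and Lemma 2.2(i) gives the lower bound.

For (b), suppose that $\mu_v=0$ and $y_{i,v}>0>y_{j,v}$. Then $w_{i,v}<0$, so $u_{i,v}=0<x_{i,v}$ by (a). Also $x_{j,v}<0\le u_{j,v}$. Lower copy $i$ and raise copy $j$ by the same small amount. This preserves $\mu_v$ and changes $\Phi$ at the rate $w_{i,v}-w_{j,v}<0$, which is impossible.

For (c), let $v\in U$. By (6), no coordinate of $v$ has $u=0$, $x>0$ and $w<1$ together. A negative score would give $y>0$, hence $x>0$, and also $u=0$ by (a). So all scores of $v$ are non-negative. By (F2) every $x_{i,v}>0$, and (c) follows.

All scores at $\bar z$ are therefore non-negative. Lemma 2.2(ii) now gives:

- **(d)** $w_{i,v}\le1$ unless $D_i$ pins $v$.

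**Step 3: no variable in $U$ is pinned.** Suppose that $D_i$ pins $v\in U$. Among the points of $\Omega$ that agree with $\bar z$ outside the variable $v$, minimize $\frac12\sum_jz_{j,v}x_{j,v}$. This is a positive definite quadratic form in $z_v$ with gradient $(x_{j,v})_j$.

At the minimizer, vote $0$ implies $x_{j,v}=0$, and vote $1$ implies $x_{j,v}\ge0$. Hence $\mu_v\ge0$. The copies with vote $0$ have score $\gamma\mu_v\ge0$. Those with vote $1$ have non-negative score by (d) and Lemma 2.2(i). Copy $i$ votes $0$, so $x_{i,v}=0$, and (F2) forces $\mu_v=0$. Then all $x_{j,v}$ vanish, so $z_v=0$.

This point belongs to $\Omega_0$. The variable $v$ contributes $-d_v/2$ to $\Phi$ there, which is less than its contribution at $\bar z$. This contradicts minimality.

Thus each $v\in U$ has $d_v=d$, and all its scores at $\bar z$ lie in $[0,1]$.

**Step 4: the case of agreement.** Suppose that at $\bar z$ every copy $i$ votes for the set $U\cap V_i$. Then the indicator vector $g'$ of $U$ is a solution. Compare each vote with $\emptyset$ in (1), and sum over $i$. This gives
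$$0\le\sum_{v\in U}d_v\big(\mu_v-\tfrac12\big)=\Phi_0(\bar z)-\Phi_{g'}(\bar z).$$
So $(g',\bar z)$ is also a minimizing pair, and Step 2 applies to it after we complement the variables in $U$. Each such variable then has only votes $0$, and its mean is less than $1$. By (c) and (F1) its mean cannot be positive, so by (b) all its copies vanish. Undoing the complementation gives $\bar z=\mathcal K(g')$, as required.

It remains to exclude the case in which some copy $i$ votes for a set $\bar F\ne U\cap V_i$. Fix this $i$, and write $\bar w$ for the scores at $\bar z$. In copy $i$, the elements of $\bar F\setminus U$ have score $0$ by (b), and those of $(U\cap V_i)\setminus\bar F$ have score at least $1$ by (c). So $U\cap V_i$ has a strictly larger value than $\bar F$ in (1). Hence
$$U\cap V_i\notin D_i.\tag{7}$$

**Step 5: crossing the barrier.** For $r\in[0,\infty[^{V_i}$, let $\bar z[r]$ be obtained from $\bar z$ by changing copy $i$ alone. We subtract $r_v/\alpha$ from $z_{i,v}$ if $v\in U$, and add $r_v/\alpha_v$ if $v\notin U$. By (F3), the scores at $\bar z[r]$ are as follows.

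| | in copy $i$ | in a copy $j\ne i$ |
|---|---|---|
| $v\in V_i\cap U$ | $\bar w_{i,v}+\rho r_v$ | $\bar w_{j,v}-r_v$ |
| $v\in V_i\setminus U$ | $-\rho_vr_v$ | $r_v$ |

For $v\in V_i\setminus U$ we also have, because $\gamma>d_v$,
$$x_{i,v}=\frac{r_v}{2}\Big(1+\frac{d_v}{\gamma}\Big)\in\,]0,1[\qquad\text{if }0<r_v\le1,\tag{8}$$
and $x_{i,v}=0$ if $r_v=0$.

For $v\in V_i\cap U$ put $\sigma_v=\min_{j\ne i}\bar w_{j,v}\in[0,1]$. When $0\le r_v\le\sigma_v$, the scores of $v$ are non-negative and not all zero. So $\mu_v>0$, and $x_{i,v}>0$ by (F2). By compactness there is $\kappa\in\,]0,1[$ such that, for all these $v$ and $r_v$, a vote $u_{i,v}=0$ allows us to increase $r_v$ by any amount up to $2\kappa$.

Maximize $\sum_vr_v$ subject to $\bar z[r]\in\Omega$ and
$$0\le r_v\le1\quad(v\notin U),\qquad 0\le r_v\le\min\{\sigma_v,1-\kappa\}\quad(v\in U).$$
Let $F$ be the vote of copy $i$ at a maximizer.

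Suppose that $f\in F\setminus U$. By (8) and maximality, $r_f=1$, so $f$ has score at most $-\rho$ in copy $i$. By Lemma 2.2(i), some score in copy $i$ is at least $1+\rho$. But all these scores are at most $1+\rho(1-\kappa)$. Hence $F\subset U$.

By (7) there is $v\in(U\cap V_i)\setminus F$, which we fix. By maximality, $r_v=\min\{\sigma_v,1-\kappa\}\ge\sigma_v-\kappa$. One more step brings $r_v$ to $\sigma_v+\varepsilon$, where $\varepsilon\in\,]0,\kappa]$ is so small that $\mu_v$ stays positive. We keep the name $r$ for the resulting vector, so $\bar z[r]\in\Omega$.

**Step 6: the gain.** Let $J$ be the set of copies $j\ne i$ of $v$ with $\bar w_{j,v}=\sigma_v$, and let $j\in J$. At $\bar z[r]$ we have $w_{j,v}=-\varepsilon$. By (d) and the table, all variables not pinned by $D_j$ have score at most $1$ in copy $j$. Lemma 2.2(i) therefore gives $u_{j,v}=0$. Also $x_{j,v}>0$, since $w_{j,v}<0<\mu_v$.

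So for small $\delta>0$ we may lower all $z_{j,v}$ with $j\in J$ by $\delta/\alpha$. Call the new point $z'\in\Omega$. For small $\delta$, every variable in $U$ has positive mean at $z'$.

Define an auxiliary point $\tilde z$ from $\bar z$ by subtracting $\delta/\alpha$ from $z_{j,v}$ for $j\in J$, and $|J|\delta/(\rho\alpha)$ from $z_{i,v}$. By (F3), the points $\tilde z$ and $\bar z$ have the same scores in copy $i$. With the notation of Step 5 applied to $\tilde z$, we have $z'=\tilde z[r']$. Here $r'$ equals $r$ except that $r'_v=r_v-|J|\delta/\rho$, which is positive for small $\delta$.

We claim that, for small $\delta$,
$$\Phi(\tilde z)<\Phi(\bar z).\tag{9}$$
Along the segment from $\bar z$ to $\tilde z$ the coordinates only decrease, and $w_{i,v}$ keeps its value $\bar w_{i,v}\le1$. By (6), it suffices to check that $w_{j,v}<1$ inside the segment for $j\in J$. This is clear if $\sigma_v<1$ and $\delta$ is small. If $\sigma_v=1$, then $|J|=d-1$. In that case $w_{j,v}$ starts at $1$ and changes by
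$$\delta\big(\rho-(d-2)-(d-1)/\rho\big)<0 .$$
This proves (9).

**Step 7: undoing the crossing.** Minimize $\sum_ft_f$ subject to $0\le t\le r'$ and $\tilde z[t]\in\Omega$. Let $F$ now be the vote of copy $i$ at a minimizer $t$.

If $f\notin U$ and $t_f>0$, then $x_{i,f}>0$ by (8), so minimality forces $f\in F$. If $f\in U$ and $t_f>0$, then $x_{i,f}<1$ by (F1) and (F2), so minimality forces $f\notin F$.

Consequently all members of $F$ have score at most $1$ in copy $i$. By Lemma 2.2(i), none has a negative score. Hence $t_f=0$ for every $f\notin U$. All scores in copy $i$ are now non-negative. By Lemma 2.2(ii) and Step 3, the variables in $U$ have scores at most $1$ in that copy.

To pass from $\tilde z$ to $\tilde z[t]$ we only decrease coordinates $z_{i,f}$ with $f\in U$. Their scores increase along the way and end at most at $1$. By (6) and (9),
$$\Phi(\tilde z[t])\le\Phi(\tilde z)<\Phi(\bar z).$$
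At $\tilde z[t]$, the variables outside $U$ vanish, and the mean of each variable in $U$ lies between its values at $z'$ and at $\bar z$. So $\tilde z[t]\in\Omega_0$. This contradicts the choice of $\bar z$ and completes the proof. ∎

### 4.3 Proof of Theorem 4.1

Fix $R\in\,]0,\frac12[$. Let $N$ be the union of the open balls of radius $R$ around the points $\mathcal K(g)$, where $g$ ranges over the solutions. Let $\tau_R$ be the first time that $z^k\in N$. Then $\tau\le\tau_R$.

*A uniform chance of success.* Choose a continuous $h:\mathcal H\to[0,1]$ that is positive exactly on $N$. Set $p_0=h$ and
$$p_{L+1}(z)=\max\Big\{h(z),\ \min_{u\in\mathcal P_{\mathcal C}(2Xz-z)}\mathbb E\,p_L\big(z+\Lambda_0(u-Xz)\big)\Big\}.$$
The projection has finite values and a closed graph, and is locally bounded. By Fatou's lemma and induction, each $p_L$ is lower semicontinuous. Induction also gives $p_L\le p_{L+1}$ and
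$$\mathbb P\big(z^j\in N\text{ for some }j\in[k,k+L]\mid\mathcal F_k\big)\ge p_L(z^k).$$

The sets $Z_L=\{p_L=0\}$ are closed and decreasing. Let $z\in Z=\bigcap_LZ_L$. There are finitely many choices of $u$ at $z$, so one of them makes the expectation above vanish for all $L$. For this $u$, we have $z+\Lambda_0(u-Xz)\in Z$ almost surely. Since $Z$ is closed, the same holds for every matrix in the support of $\Lambda_0$.

Thus $Z$ is invariant if it is non-empty. It does not meet $N$, so Theorem 4.2 shows that it is empty.

Let $B=4c_1/(1-\chi)$, with $c_1$ and $\chi$ from Lemma 3.1. Some $Z_L$ with $L\ge1$ misses the compact set $\{\|z\|^2\le B\}$. By lower semicontinuity, $p_L\ge p$ on this set for some $p>0$.

*The tail bound.* Put $a=p/(2c_1)$ and $W_k=(1+a\|z^k\|^2)\mathbf 1_{\{\tau_R>k\}}$. On the event $\{\tau_R>k\}$,
$$\mathbb E[W_{k+L}\mid\mathcal F_k]\le1-p\,\mathbf 1_{\{\|z^k\|^2\le B\}}+a\chi\|z^k\|^2+\frac p2\le1-\frac p2+\frac{1+\chi}{2}\,a\|z^k\|^2 .$$
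The last inequality uses $p=aB(1-\chi)/2$. Hence $\mathbb EW_{k+L}\le\max\{1-\frac p2,\frac{1+\chi}2\}\,\mathbb EW_k$. So $\tau_R$ is almost surely finite, and the choice $R=\frac14$ gives the stated bound for $\tau$.

*Convergence.* The map $z\mapsto w$ is non-expansive and fixes $\mathcal K(g)$. So within distance less than $\frac12$ of $\mathcal K(g)$, the votes are unique and agree with $g$. Apply Lemma 3.1(ii) from the stopping time $\tau_R$. Conclusions (i) and (ii) then hold with probability at least $1-4R^2$. Letting $R\to0$ finishes the proof. ∎

### 4.4 Sudoku and $s$-queens puzzles

Let $s\ge4$ be a square. We use the binary formulation of $s\times s$ Sudoku [1, 19, 20], with one variable for each row, column and digit.

- The sets $C_1,\dots,C_4$ consist of binary arrays. They require that each digit occurs once per row, that each digit occurs once per column, that each cell holds one digit, and that each digit occurs once per box.
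- The set $C_5$ is affine. As in [1], it requires the variables of the given digits to equal $1$ and leaves the others free.

Each of the first four sets is a product of "exactly one" constraints. So (A.1) and (A.2) hold with $d=4$ and $d_{\max}\le5$.

**Theorem 4.4 (The threshold for Sudoku).** *Consider a solvable Sudoku with at least one clue. Assume (A.4), and let $0<\gamma<+\infty$. The following are equivalent.*

*(i) $\gamma>5$.*

*(ii) From every starting point and with every rule for ties, Algorithm 1 converges almost surely to $\mathcal K(g)$ for a solution $g$.*

*(iii) Every fixed point of dDR is $\mathcal K(g)$ for a solution $g$.*

*If $\gamma<5$, then every valid completed grid, whether or not it respects the clues, is the vote of the first four copies at a fixed point to which Lemma 3.1(ii) applies.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). A fixed point forms an invariant set by itself, so Theorem 4.2 shows that (i) implies (iii).

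Let $\gamma\le5$, and let $g\in C_1\cap\dots\cap C_4$. For each clue variable $v$ with $g_v=0$, put
$$(u_{i,v})_{i=1}^5=(0,0,0,0,1),\qquad z^\star_{i,v}=\tfrac15+(1+\gamma)\big(u_{i,v}-\tfrac15\big).$$
For every other variable put $u_{i,v}=z^\star_{i,v}=g_v$ in all five copies.

By (3), $Xz^\star=u$. In the first four copies, the variables with $g_v=1$ have score $1$. The others have score $0$ or $\gamma/5$. So $g$ is a nearest point in each of $C_1,\dots,C_4$. The fifth copy of $u$ is the projection of the fifth copy of $w$ onto $C_5$. Hence $z^\star$ is a fixed point. If $\gamma<5$, the comparisons are strict, so the votes are unique and constant near $z^\star$.

Permuting the digits of a solution gives a grid $g$ that violates a clue. The corresponding $z^\star$ contradicts both (ii) and (iii). ∎

**Remark 4.5.** One may also let $C_5$ fix the zero entries of the clue cells. The condition $\gamma>5$ remains sufficient. We claim necessity only for the formulation above.

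The $s$-queens puzzle has one binary variable per square and four sets [19, 20]. They require exactly one queen per row, exactly one per column, and at most one per diagonal in each of the two directions. Here $d=d_{\max}=4$, and a solution exists for $s\ge4$. This gives the following.

**Corollary 4.6.** *Under (A.4), the conclusions of Theorem 4.1 hold for the $s$-queens puzzle whenever $s\ge4$ and $4<\gamma<+\infty$.*

## 5 When the methods fail

### 5.1 Small damping parameters

The next result covers the whole range $0<\gamma<\sqrt{3/2}-1$ of [14]. It gives a mechanism for the zero success rates reported in [20] at $\gamma=\frac15$.

**Proposition 5.1.** *Apply dDR to Sudoku or $s$-queens, with $0<\gamma\le\frac14$ and all entries of $z^0$ in $[0,1]$. Then the first four copies of $u^k$ do not depend on $k\ge1$. If the entries of $z^0$ are independent and uniform, then dDR converges to the solution of a uniquely solvable $s\times s$ Sudoku with probability at most $s^{-s^2}$.*

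*Proof.* We have $\beta\le\frac15$ and $z^{k+1}=u^{k+1}+\beta Qz^k$. Suppose that all entries of $z^k$ lie in $I=[-\frac14,\frac54]$. Since $m\le5$, we get $\|Qz^k\|_\infty\le\frac45\cdot\frac32=\frac65$. So the entries of $z^{k+1}$ that are not free lie within $\frac6{25}$ of $\{0,1\}$. The free entries of $z^{k+1}$ and of $u^{k+1}$ are convex combinations of entries of $z^k$. By induction, all entries stay in $I$.

The entries of $Qu^{k+1}$ in the first four copies are therefore at most $\frac15(3+\frac54)=\frac{17}{20}$ in absolute value. Now
$$(2X-\mathrm{Id})z^{k+1}-u^{k+1}=-2\beta Qu^{k+1}+\beta(1-2\beta)Qz^k .$$
In the first four copies, the right side is bounded entrywise by $\frac25\cdot\frac{17}{20}+\frac3{25}\cdot\frac65<\frac12$. So each of these copies repeats its vote.

With the random start, the initial scores in $C_3$ are independent and have a common continuous law. The first projection thus puts an independent uniform digit in each cell. It equals the solution with probability $s^{-s^2}$. ∎

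### 5.2 No randomization

**Proposition 5.2.** *Let $1<\gamma<+\infty$. On any Sudoku or $s$-queens puzzle with two distinct solutions, dDR has a locally attracting cycle of period two.*

*Proof.* Let $g\ne g'$ be solutions, and put $\bar g=(g+g')/2$ and $h=(g-g')/2$. Let $(\epsilon_i)=(1,1,-1,-1,0)$, omitting the last entry for queens. Define $z^\pm$ by
$$z_i^\pm=\bar g\pm\frac{\epsilon_ih}{1+\beta}.$$
At $z^\pm$ we have $w_i=\bar g\mp\theta\epsilon_ih/(1+\beta)$, where $0<\theta<1$. For $i\le4$, the unique nearest binary vector is $\bar g\mp\epsilon_ih$. It equals $g$ or $g'$, so it lies in $C_i$. For Sudoku, the fifth projection is $\bar g$.

The next iterate is $u+\beta Qz^\pm=z^\mp$. Near these two points the iteration is affine with linear part $\mathrm{Id}-M$, which is a strict contraction by (4). ∎

### 5.3 No damping

For $\gamma=+\infty$ we read Algorithm 1 with $X=P$, so that $x_{i,v}=\mu_v$ and $w_{i,v}=2\mu_v-z_{i,v}$.

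**Proposition 5.3.** *There is a uniquely solvable problem satisfying (A.1)–(A.3) with the following property. For $\gamma=+\infty$ and a non-empty open set of starting points, Algorithm 1 does not converge to the solution, whatever matrices $\Lambda_k$ with entries in $[0,1]$ are used.*

*Proof.* Take binary variables $a,b,c,t_0,\dots,t_{10}$, and define three subsets of $\{0,1\}^{14}$:

- $C_1$: $a+b=1$, and $t_{j-1}+t_j=1$ for $j=1,3,\dots,9$;
- $C_2$: $b+c=1$, and $t_{j-1}+t_j=1$ for $j=2,4,\dots,10$;
- $C_3$: $a+c+t_0=1$.

The only solution has $a=c=0$ and $b=1$, with $t_j=1$ exactly for even $j$. We trap the $t_j$ in the opposite pattern.

Call $(-1)^{j+1}(w_{i,t_j}-\frac12)$ the *margin* of $t_j$ in copy $i$. The map $z\mapsto w$ is a bijection, so we can prescribe the initial margins.

- In the copy containing the equation $t_{j-1}+t_j=1$, give $t_{j-1}$ margin $j-\frac{43}4$ and $t_j$ margin $11-j$.
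- Give $t_0$ margin $11$ in copy $3$, so that $w_{3,t_0}=-\frac{21}2$.
- Give all remaining copies of the $t_j$ margin $\frac14$.

The three margins of each $t_j$ sum to $\frac32$. So $\mu_{t_j}$ equals the value of $t_j$ in the opposite pattern. The two margins in each equation $t_{j-1}+t_j=1$ sum to $\frac14>0$. Hence all copies vote for the opposite pattern, and the coordinates of the $t_j$ do not move, as long as
$$\max\{w_{3,a},w_{3,c}\}>-\tfrac{21}2.\tag{10}$$

Start all copies of $a,b,c$ at $\frac12$. Their means stay in $[0,1]$, and each coordinate moves by at most $1$ per step. If $z_{1,a}-z_{1,b}>2$, then copy $1$ votes for $b$, and this difference does not increase. By symmetry, $|z_{1,a}-z_{1,b}|\le4$ at all times. Likewise $|z_{2,c}-z_{2,b}|\le4$.

Each of $z_{2,a},z_{3,b},z_{1,c}$ has vote $0$ when it exceeds $\frac32$, and vote $1$ when it is below $-\frac12$. So these three coordinates stay in $[-\frac32,\frac52]$. It follows that
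$$z_{3,a}+z_{3,c}=3(\mu_a-\mu_b+\mu_c)-(z_{1,a}-z_{1,b})-(z_{2,c}-z_{2,b})-z_{2,a}+z_{3,b}-z_{1,c}\le\tfrac{39}2 .$$
The left side of (10) is therefore always at least $-\frac{39}4$, and the trap persists.

Finally, perturb the starting point slightly. While the three votes on $t_j$ keep their common value, its three coordinates move in one direction, and $\mu_{t_j}$ approaches that value monotonically. Each coordinate thus moves in total by at most three times the initial error of $\mu_{t_j}$. The comparisons that determine these votes are strict, so they survive a small perturbation. ∎

By Theorem 4.1, under (A.4) the same problem is solved almost surely for every finite $\gamma>3$.

## 6 Conclusions

Damping affects Douglas–Rachford splitting in two ways. Strong damping creates fixed points that are not solutions, and on a solvable Sudoku with a clue this happens exactly when $\gamma\le5$. Weak damping erases the stored differences between copies that can trap the undamped method. Together with random coordinatewise relaxation, it gives almost sure convergence on every solvable Sudoku and $s$-queens puzzle.

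We have not determined the exact threshold for queens, or whether the randomized method without damping solves every Sudoku. We also do not know whether it is enough to skip coordinates at random, that is, to use relaxation parameters in $\{0,1\}$ only. Our argument does not explain the speed observed on typical puzzles.
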